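# On Fractional Completions of Constrained Open-World Probabilistic Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained open-world probabilistic databases bound a query by distributing a budget of probability mass over missing tuples. Earlier algorithms spend this budget on whole tuples, although the semantics allow it to be divided freely. We ask what difference this makes. For one fixed safe union of conjunctive queries and a single constraint, we show that deciding whether the upper probability reaches a threshold is complete for the existential theory of the reals. The optimal completions can be homeomorphic to any nonempty zero set of an integer polynomial in a unit cube. We then show that dividing the budget gains little. If each disjunct of a query mentions the constrained relation at most $k\ge1$ times, every completion with integer budget $B$ is matched by one that adds at most $B+k-1$ whole tuples. The excess $k-1$ is optimal.

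## 1 Introduction

Automatically constructed knowledge bases are both uncertain and incomplete. Probabilistic databases (PDBs) handle the uncertainty, and support efficient evaluation of the large class of *safe* queries [Dalvi and Suciu, 2012]. Open-world PDBs handle the incompleteness by letting every missing tuple have any probability up to a threshold $\lambda$ [Ceylan et al., 2016]. The resulting upper bounds are often close to 1, so Friedman and Van den Broeck [2019] also constrain the mean tuple probability (MTP) of a relation.

An MTP constraint is a budget of probability mass. Friedman and Van den Broeck argue that an optimal completion gives almost every missing tuple probability $0$ or $\lambda$. Their algorithms and their NP-hardness result therefore concern a discrete problem: which tuples should be added? This reduction turns out to fail for queries with self-joins, which raises the question we study. *How far is the upper probability from the discrete problem that has stood in for it?*

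In structure and complexity, the two are far apart. For safe queries the discrete problem is in NP. We construct a fixed safe query, with at most two atoms of the constrained relation per disjunct, for which the true problem is $\exists\mathbb R$-complete. Its optimal completions encode the solutions of arbitrary polynomial equations in the unit cube.

In value, the two are close. If each disjunct mentions the constrained relation at most $k$ times, then $k-1$ extra whole tuples make up for any division of an integer budget. This holds for every union of conjunctive queries, safe or not, and for every database. In particular, our $\exists\mathbb R$-complete quantity always lies between two discrete optima whose budgets differ by one tuple.

Section 2 gives background, and Section 3 separates the two problems. Section 4 treats exact evaluation. Section 5 presents the rounding algorithm and its consequences, and Section 6 covers open problems and related work. All proofs are in the appendix.

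## 2 Background

### 2.1 Probabilistic Databases

A *tuple* is a ground atom over a finite domain, and a *world* is a set of tuples. A PDB assigns a probability to each tuple and includes tuples in the world independently. A *union of conjunctive queries* (UCQ) is a disjunction of existentially quantified conjunctions of atoms. Any sentence built from atoms with $\land$, $\lor$ and $\exists$ expands to a UCQ. The probability of a UCQ is nondecreasing in every tuple probability.

We study data complexity. The query is fixed, the domain is listed explicitly, and input numbers are rationals written in binary. We call a UCQ *safe* if its probability is computed in polynomial time by an arithmetic circuit over the tuple probabilities, where the circuit depends only on the query and the domain. The lifted inference algorithm of Dalvi and Suciu [2012] provides such circuits for all UCQs on the tractable side of their dichotomy, and the remaining UCQs are #P-hard.

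### 2.2 Constrained Open-World Probabilistic Databases

An *OpenPDB* consists of a list $\mathcal P$ of tuples with known probabilities, possibly zero, and a threshold $\lambda\in(0,1]$. Unlisted tuples are *open*, and $\mathbf O_R$ is the set of open tuples of relation $R$.

**Definition 1.** A *completion* $y$ gives each open tuple $t$ the probability $\lambda y_t$, where $y_t\in[0,1]$. We write $P_y(Q)$ for the resulting probability of $Q$.

An MTP constraint bounds the mean probability of all tuples of $R$. Since the known probabilities are fixed, it is equivalent to a *budget* $B\geq0$:

$$\sum_{t\in\mathbf O_R}y_t\le B.$$

The original definition uses a strict inequality but takes a maximum. We use the weak inequality, which gives the same supremum when $B>0$.

**Definition 2.** A completion is *feasible* if it respects the budget. The *upper probability* $\overline P_B(Q)$ is the maximum of $P_y(Q)$ over feasible $y$. Feasible completions that attain it are *optimal*.

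Unless stated otherwise, only one relation $R$ is constrained. By monotonicity, the open tuples of unconstrained relations can be given $y_t=1$.

### 2.3 The Existential Theory of the Reals

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a system of integer polynomial equations and inequalities has a real solution. It contains NP, and the containment is widely believed to be strict. We use one complete problem.

**ETR-INV** [Abrahamsen et al., 2018, Theorem 7]. Given equations of the forms $x=1$, $x+y=z$ and $xy=1$, it is $\exists\mathbb R$-complete to decide whether they have a common solution with all variables in $[1/2,2]$.

## 3 Fractional Completions

### 3.1 Motivation

Suppose we ask whether both Los Angeles and Springfield are home to a scientist:

$$\exists x\exists x'\; S(x)\land \mathit{LiLA}(x)\land S(x')\land \mathit{LiSpr}(x').$$

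The database has two people. One is known to live only in Los Angeles, and the other only in Springfield. Both $S$-tuples are open, and the budget on $S$ is 1. The query has probability $\lambda^2y_1y_2$. Adding either whole tuple gives probability 0, while dividing the budget evenly gives $\lambda^2/4$.

The unique optimum thus has two tuples strictly between $0$ and $\lambda$ under a single constraint. This contradicts Theorem 2 and Corollary 3 of Friedman and Van den Broeck [2019]. Their argument looks for the optimum among the vertices of the polytope of feasible completions. However, $P_y(Q)$ is only multilinear in $y$, and it can be strictly concave along an edge of that polytope.

### 3.2 Formalization

**Definition 3.** A tuple $t$ is *fractional* in $y$ if $0<y_t<1$. A completion is *discrete* if it has no fractional tuples. The *discrete optimum* $\overline D_B(Q)$ is the maximum of $P_y(Q)$ over feasible discrete completions.

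For safe $Q$, deciding $\overline D_B(Q)\ge\tau$ is in NP, because we can guess the tuples and evaluate the query.

The example works because two open tuples are needed together. The next parameter measures this.

**Definition 4.** The *$R$-width* of $Q$ is the largest number of $R$-tuples in an inclusion-minimal world satisfying $Q$, over all finite domains.

The $R$-width is at most the largest number of $R$-atoms in a disjunct. In particular, queries without self-joins have width at most one.

## 4 Exact Evaluation over Fractional Completions

We now show that width two is enough to express polynomial equations.

### 4.1 A Query that Solves Polynomial Equations

We put the equations in the following form.

**Definition 5.** A *block system* has variables $x_1,\dots,x_n$, where $n\ge2$, and two partitions $\Pi_1,\Pi_2$ of $\{1,\dots,n\}$ into blocks of size at most three. Each block carries at most two multilinear rational polynomials in its own variables. A *solution* is a common zero of all the polynomials in $[0,1]^n$.

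The query has three parts, indexed by $d\in\{0,1,2\}$. The constrained relation is $R(v_0,v_1,v_2,v_3)$, and part $d$ groups its tuples by the value of $v_d$. Label relations $L_{d,1},\dots,L_{d,6}$ address the tuples within a group:

$$\mathit{Port}_{d,j}(v_d)=\exists (v_i)_{i\ne d}\; R(v_0,v_1,v_2,v_3)\land L_{d,j}(v_0,v_1,v_2,v_3).$$

Each part also has a finite set $\Omega_d$ of *options*. We take $\Omega_0=\{\mathrm{red},\mathrm{blue}\}\times\{1,2\}$. The set $\Omega_1=\Omega_2$ consists of the monotone DNFs over six variables with at most two variables per term, including the constant *true*. Every option $o\in\Omega_d$ has a unary *switch* relation $Z_{d,o}$. Define

$$
\begin{aligned}
\mathit{Clash}_d&=\bigvee_{o\ne o'}\exists c\; Z_{d,o}(c)\land Z_{d,o'}(c),\\
Q_0&=\mathit{Clash}_0\lor\bigwedge_{\chi\in\{\mathrm{red},\mathrm{blue}\}}\ \bigvee_{j=1,2}\exists c\; Z_{0,(\chi,j)}(c)\land\mathit{Port}_{0,j}(c),\\
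Q_d&=\mathit{Clash}_d\lor\bigvee_{f\in\Omega_d}\exists c\; Z_{d,f}(c)\land f\big(\mathit{Port}_{d,1}(c),\dots,\mathit{Port}_{d,6}(c)\big)\quad(d=1,2).
\end{aligned}
$$

With three nullary switches $W_0,W_1,W_2$, the full query is

$$Q^*=\bigvee_{d<d'}(W_d\land W_{d'})\ \lor\ \bigvee_d\,(W_d\land Q_d).$$

The disjuncts $W_d\land W_{d'}$ ensure that two parts never have to be evaluated jointly. This device comes from the query $M_0$ of Friedman and Van den Broeck [2019].

**Proposition 1.** *The query $Q^*$ is safe, and each of its disjuncts has at most two $R$-atoms.*

**Theorem 2.** *Fix a rational $\lambda\in(0,1]$. From a block system with $n$ variables, one can compute in polynomial time a rational $\tau$ and an OpenPDB whose only open tuples are $R$-tuples $t_1,\bar t_1,\dots,t_n,\bar t_n$, such that the following holds. With budget $n$, every feasible completion satisfies $P_y(Q^*)\le\tau$. Equality holds exactly when there is a solution $x$ with $y_{t_i}=x_i$ and $y_{\bar t_i}=1-x_i$ for all $i$.*

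The natural plan is to subtract a penalty $g(x)^2$ for each polynomial $g$. The obstacle is that query probabilities are multilinear, so they contain no squares. We obtain squares from the budget.

Write $x_i=y_{t_i}$, $\bar x_i=y_{\bar t_i}$ and $s_i=x_i+\bar x_i$. Up to scaling and an additive constant, the probability of $Q_0$ behaves like

$$\sum_{i\ne j}s_is_j=\Big(\sum_i s_i\Big)^2-\sum_i s_i^2.$$

Under the budget, this is largest when every $s_i=1$. Then $1-\bar x$ is a second copy of $x$, and the multilinear product $g(x)\,g(1-\bar x)$ equals $g(x)^2$.

The parts $Q_1$ and $Q_2$ subtract these products. They also add a linear term that keeps them monotone, and the budget fixes the total of that term.

### 4.2 Hardness and Universality

**Theorem 3.** *Fix a rational $\lambda\in(0,1]$. Given $\mathcal P$, an integer budget $B$ on $R$ and a rational $\tau$, deciding whether $\overline P_B(Q^*)\ge\tau$ is $\exists\mathbb R$-complete. The corresponding problem is in $\exists\mathbb R$ for every safe UCQ and any number of MTP constraints.*

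Unless $\mathrm{NP}=\exists\mathbb R$, the problem therefore has no efficiently checkable certificates of polynomial size, whether these describe discrete completions or anything else. The next result needs no complexity assumption.

**Theorem 4.** *Fix a rational $\lambda\in(0,1]$, and let $p\in\mathbb Z[X_1,\dots,X_m]$ have a zero in $[0,1]^m$. There are an OpenPDB and an integer budget on $R$ such that projection onto $m$ open tuples is a homeomorphism from the optimal completions for $Q^*$ onto $\{x\in[0,1]^m:p(x)=0\}$.*

*There are also instances of size polynomial in $m$ with a unique optimal completion, in which every open tuple is fractional and some probability has algebraic degree $2^m$.*

## 5 Approximate Evaluation by Discrete Completions

Section 4 shows that optimal completions can be very complicated. We now show that a slightly larger discrete completion is always at least as good.

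### 5.1 A Lossless Rounding Algorithm

Pipage rounding moves mass between two tuples until one of them is integral. In the example of Section 3.1, this destroys all of the probability. Algorithm 1 instead raises the smallest entries to a common level, and then deletes exactly one of them. The $k-1$ smallest entries are ignored when the level is chosen.

> **Algorithm 1: Round$(y,k)$**
>
> 1. List the nonzero entries of $y$ on $\mathbf O_R$ as $y_1\le\dots\le y_N$.
> 2. If $\sum_{i=k}^N(1-y_i)<1$, set all $N$ entries to 1 and return.
> 3. Find the level $q\in(y_k,1]$ with $\sum_{i=k}^N\max(0,\,1-y_i/q)=1$.
> 4. Let $y_1,\dots,y_a$ be the entries below $q$. For $i\le a$, put
> $$\delta_i=1-y_i/q,\qquad \nu_i=\delta_i\prod_{j<\min(i,k)}(1-\delta_j).$$
> 5. Set $y_1,\dots,y_a$ to $q$. Draw one index $i$ with probability $\nu_i$, set $y_i=0$, and go to Step 1.

**Theorem 5.** *Let $k\ge1$, and let $y$ be a completion with $\sum_{t\in\mathbf O_R}y_t\le B$. Algorithm 1 returns a random completion $Y$ that agrees with $y$ outside $R$, is discrete on $R$, and adds at most $\lceil B\rceil+k-1$ tuples to $R$. For every UCQ $Q$ of $R$-width at most $k$,*

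$$\mathbb E\,[P_Y(Q)]\ \ge\ P_y(Q).$$

*If $Q$ is also safe and $y$ is rational, an outcome with $P_Y(Q)\ge P_y(Q)$ can be found deterministically in polynomial time.*

The randomized algorithm reads neither the query nor the known probabilities, so one distribution serves all queries of width at most $k$. Intuitively, deleting a single tuple is harmful only if that tuple is indispensable in the current world, and a world has at most $k$ indispensable $R$-tuples. The distribution $\nu$ protects all sets of that size at once.

**Corollary 6.** *Suppose any number of relations are constrained, with integer budgets $B=(B_R)$. Let $Q$ be a UCQ of $R$-width at most $k_R$ for each constrained $R$, where $k_R\ge1$. Then*

$$\overline D_B(Q)\le\overline P_B(Q)\le\overline D_{B'}(Q),\qquad\text{where }B'_R=B_R+k_R-1.$$

At width one the bounds coincide. For integer budgets and queries without self-joins, the discrete formulation is therefore exact, and the threshold problem for safe queries is in NP. The width two in Theorem 3 is thus the least possible, unless $\mathrm{NP}=\exists\mathbb R$.

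The excess $k-1$ cannot be reduced for any query, and a large budget does not remove the need for it.

**Proposition 7.** *Let $k\ge1$ and $\lambda\in(0,1]$.*

1. *Every UCQ of $R$-width $k$ has a database with $\overline P_1(Q)>0=\overline D_{k-1}(Q)$.*
2. *Some UCQ of $R$-width $k$ has, for every integer $B\ge1$, a database with $\overline P_B(Q)>\overline D_{B+k-2}(Q)$.*

### 5.2 From Rounding to Approximation

If the budget may not be exceeded, we can discard the extra tuples at a small cost. We can also stop Algorithm 1 early, which gives an approximate form of the claim that few tuples need to be fractional.

**Theorem 8.** *Let $Q$ be a UCQ of $R$-width at most $k$, where $k\ge1$, and let $R$ be the only constrained relation.*

1. *For every integer $B\ge1$,*
$$\overline D_B(Q)\ \ge\ \Big(1-\frac{k(k-1)}{B}\Big)\,\overline P_B(Q).$$
2. *For integer $B\ge k$, the factor in part 1 cannot be replaced, for all such queries, by anything larger than $\prod_{j=0}^{k-1}(1-j/B)$.*
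3. *For every real $B\geq0$ and every integer $m\ge k$, some feasible completion with at most $m$ fractional tuples has probability at least $(1-k^2/m)\,\overline P_B(Q)$.*

For fixed $k$, the product in part 2 is $1-\frac{k(k-1)}{2B}+O(B^{-2})$. The worst relative loss is therefore determined up to a factor of two as $B$ grows. Part 1 also transfers any approximation guarantee for the discrete problem to the upper probability, at the stated cost.

## 6 Discussion, Future & Related Work

We have compared the upper probability of a constrained OpenPDB with its discrete counterpart. For integer budgets they agree at width one. At width two they differ by at most the value of one extra tuple, yet exact evaluation of a safe query can become $\exists\mathbb R$-complete.

Two questions remain. The query $Q^*$ groups $R$ in three different ways, and we do not know whether an inversion-free query can be $\exists\mathbb R$-hard. We also do not know whether the product in Theorem 8(2) is the exact worst-case ratio.

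The closest earlier work is that of Friedman and Van den Broeck [2019]. To our knowledge, their NP-hardness result was the strongest published lower bound for safe queries in this model. Abo Khamis et al. [2025] study the related problem of adding a bounded number of facts to maximize the number of query answers. Their problem is discrete by definition and lies in NP.

Completeness for $\exists\mathbb R$ is known for parametric Markov models [Junges et al., 2021] and for probabilistic logics with multiplication [Mossé et al., 2024]. In those settings, the input can multiply a parameter by itself. Here the objective is monotone and multilinear, it comes from a fixed query, and the variables are coupled by a single linear constraint. The use of a fixed sum to turn cross terms into squares goes back to Motzkin and Straus [1965]. Theorem 4 is a universality theorem in the tradition of Mnëv [1988].

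The case $k=1$ of Corollary 6 also follows from the submodularity theorem of Friedman and Van den Broeck together with pipage rounding [Ageev and Sviridenko, 2004; Calinescu et al., 2011]. For $k=1$, Steps 3 to 5 of Algorithm 1 are the elimination step of Chao [1982] and Tillé [1996], in the threshold form of Cohen et al. [2009]. What we add is the choice of level and deletion probabilities for $k\ge2$, where the objective need not be submodular. Byrka et al. [2015] and Harris et al. [2017] give budgeted roundings that are approximately independent on small sets of variables. Our guarantee is one-sided, but it has no error term and covers monotone $k$-DNFs on any number of variables.

## A Proofs

### A.1 Proof of Proposition 1

Each disjunct of the expanded query contains at most two ports, and so at most two $R$-atoms.

In any PDB, the switches $W_d$ are independent of the three parts. Hence

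$$P(Q^*)=P(\text{at least two of }W_0,W_1,W_2)+\sum_d P(\text{only }W_d)\,P(Q_d).$$

It remains to compute each $P(Q_d)$. We use the fact that the distribution of the bitwise OR of two independent bit vectors of constant length can be computed with a constant number of additions and multiplications.

Fix $d$ and a constant $c$. The vector of six ports at $c$ is a bitwise OR of independent vectors, one for each $R$-tuple with $v_d=c$. Each of these depends only on that tuple and its six labels. We can therefore compute the joint distribution of the ports and switches at $c$.

These determine at most three bits. One records a clash at $c$. For $d=0$, the other two record whether $c$ witnesses the red and the blue conjunct. For $d=1,2$, one further bit records whether $c$ witnesses the disjunction over $f$.

Different constants use disjoint sets of tuples, and $Q_d$ is a function of the bitwise OR of these bits over all $c$. This gives the required circuit. ∎

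### A.2 Proof of Theorem 2

We need two lemmas. The first turns independent switches into a choice among options.

**Lemma 9.** *Let $\pi_o\ge0$ be rationals with $\pi_\bot=1-\sum_o\pi_o>0$. Turn each switch $o$ on independently with probability $\pi_o/(\pi_o+\pi_\bot)$. Conditioned on at most one switch being on, switch $o$ is on with probability $\pi_o$.*

*Proof.* The probability that only $o$ is on, divided by the probability that none is on, equals $\pi_o/\pi_\bot$. ∎

We say that such switches *select* $o$ with probability $\pi_o$. The second lemma is what keeps the width at two. For Boolean variables $T_j$, write $\mathrm{OR}_J=\bigvee_{j\in J}T_j$.

**Lemma 10.** *Let $r\le6$. Every $H:\{0,1\}^r\to\mathbb Q$ has an expansion $-H=\beta_\emptyset+\sum_{J\ne\emptyset}\beta_J\mathrm{OR}_J$. If $C\ge|\beta_\emptyset|+\sum_{J\neq\emptyset}|\beta_J|$, then $|H|\le C$, and*

$$C\Big(1+\sum_jT_j\Big)-H$$

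*is a nonnegative linear combination of satisfiable formulas in $\Omega_1$.*

*Proof.* The functions $1-\mathrm{OR}_J=\prod_{j\in J}(1-T_j)$ form a basis. This gives the expansion and the bound on $|H|$. Regrouping, the displayed function equals

$$(C+\beta_\emptyset)+\sum_{\beta_J>0}\beta_J\mathrm{OR}_J+\sum_{\beta_J<0}|\beta_J|\Big(\sum_{j\in J}T_j-\mathrm{OR}_J\Big)+\sum_j\Big(C-\sum_{J\ni j,\ \beta_J<0}|\beta_J|\Big)T_j,$$

where $J$ ranges over nonempty sets. All coefficients are nonnegative. Finally,

$$\sum_{j\in J}T_j-\mathrm{OR}_J=\sum_{j\in J,\ j>\min J}T_j\land \mathrm{OR}_{\{l\in J:\,l<j\}},$$

since both sides count the true variables of $J$ after the first true one. Each summand on the right is in $\Omega_1$. ∎

We now prove the theorem. Scale each polynomial $g$ so that the absolute values of its coefficients sum to at most 1. Its partial derivatives are then bounded by 1 in absolute value on the unit cube.

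**The database.** The constants are $1,\dots,n$, a name for every block, and two signs. Let $b_d(i)$ be the block of $\Pi_d$ that contains $i$. The open tuples are

$$t_i=R(i,b_1(i),b_2(i),+),\qquad \bar t_i=R(i,b_1(i),b_2(i),-).$$

Label $t_i$ with $L_{0,1}$ and $\bar t_i$ with $L_{0,2}$. For each $b\in\Pi_d$, number its $2|b|$ open tuples and label the $j$th with $L_{d,j}$. These labels have probability 1. The switches are set below, and every other tuple is listed with probability 0.

Put $\kappa_d=P(\neg \mathit{Clash}_d)$, which is positive by the construction in Lemma 9. Conditioned on $\neg\mathit{Clash}_d$, the selections at different constants are independent of each other and of $R$. For a completion, write

$$x_i=y_{t_i},\quad \bar x_i=y_{\bar t_i},\quad s_i=x_i+\bar x_i,\quad e_i=s_i-1\in[-1,1],\quad \Delta=\sum_ie_i^2.$$

Until the last paragraph of the proof, assume that the budget is fully spent, so that $\sum_ie_i=0$.

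**The part $Q_0$.** Each constant $i\le n$ selects each of its four options with probability $1/(16n^2)$. Put $u=\lambda/(16n^2)$. Given no clash, $i$ witnesses red with probability $us_i$ and blue with probability $us_i$, and it never witnesses both. By inclusion-exclusion,

$$P_y(Q_0)=1-\kappa_0+\kappa_0G(s),\qquad G(s)=1-2\prod_i(1-us_i)+\prod_i(1-2us_i).$$

We have $\partial_i^2G=0$. For $i\ne j$,

$$\partial_i\partial_jG=4u^2\prod_{l\ne i,j}(1-2us_l)-2u^2\prod_{l\ne i,j}(1-us_l).$$

On $[0,2]^n$, the two products lie in $[1-4nu,1]$ and $[1-2nu,1]$ respectively. So $\partial_i\partial_jG$ is within $16nu^3$ of $2u^2$.

Apply Taylor's theorem at the all-ones vector $\mathbf 1$. The linear term vanishes because $G$ is symmetric and $\sum_ie_i=0$. Therefore

$$G(s)-G(\mathbf 1)\le u^2\sum_{i\ne j}e_ie_j+8nu^3\Big(\sum_i|e_i|\Big)^2\le-u^2\Delta+8n^2u^3\Delta\le-\tfrac12u^2\Delta .$$

With $\tau_0=1-\kappa_0+\kappa_0G(\mathbf 1)$, this gives

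$$P_y(Q_0)\le\tau_0-\tfrac12\kappa_0u^2\Delta,\tag{1}$$

with equality when $\Delta=0$.

**The parts $Q_1$ and $Q_2$.** For $b\in\Pi_d$, define

$$h_b=\sum_{g\text{ on }b}g(x)\,g(\mathbf 1-\bar x),\qquad e_b=\sum_{i\in b}e_i,\qquad\Delta_b=\sum_{i\in b}e_i^2.$$

The polynomial $h_b$ is multilinear in the $2|b|$ entries of $y$ that belong to $b$. The ports $T_1,\dots,T_{2|b|}$ at $b$ are independent, and their means are $\lambda$ times these entries. Substituting $T_j/\lambda$ for the $j$th entry thus gives a function $H_b$ of the ports with $\mathbb E[H_b]=h_b$.

Choose one integer $C\ge1$ that satisfies Lemma 10 for every $H_b$, and put

$$\phi_b=\frac{C(1+\sum_jT_j)-H_b}{40C}+\frac{19-\lambda|b|}{40}.$$

By Lemma 10, $\phi_b=\sum_f\pi_f f$ for some $\pi_f\ge0$ and satisfiable $f\in\Omega_d$. Evaluating at the all-true input gives $\sum_f\pi_f\le 8/40+19/40<1$.

Let the constant $b$ select $f$ with probability $\pi_f$. Given no clash, it witnesses $Q_d$ with probability

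$$\mathbb E[\phi_b]=\frac12+\frac{\lambda e_b}{40}-\frac{h_b}{40C}.$$

The blocks of $\Pi_d$ use disjoint tuples, so

$$P_y(Q_d)=1-\kappa_d\,2^{-|\Pi_d|}\prod_{b\in\Pi_d}\Big(1-\frac{\lambda e_b}{20}+\frac{h_b}{20C}\Big).\tag{2}$$

We bound this product from below. Since $x-(\mathbf 1-\bar x)=e$, each $g$ on $b$ satisfies

$$g(x)\,g(\mathbf 1-\bar x)\ge-\tfrac14\big(g(x)-g(\mathbf 1-\bar x)\big)^2\ge-\tfrac14\Big(\sum_{i\in b}|e_i|\Big)^2\ge-\tfrac34\Delta_b.$$

The factor for $b$ in (2) is thus at least $1-z_b$, where $z_b=(\lambda e_b+\frac32\Delta_b)/20$. From $|e_i|\le1$ we get

$$|z_b|\le\tfrac18\sum_{i\in b}|e_i|\le\tfrac38,\qquad z_b^2\le\tfrac3{64}\Delta_b.$$

Now use $1-z\ge\exp(-z-z^2)$ for $|z|\le\frac12$, together with $\sum_be_b=0$:

$$\prod_b(1-z_b)\ge1-\sum_bz_b-\sum_bz_b^2\ge1-\tfrac3{40}\Delta-\tfrac3{64}\Delta\ge1-\Delta.$$

With $\tau_d=1-\kappa_d2^{-|\Pi_d|}$, it follows that

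$$P_y(Q_d)\le\tau_d+\Delta\qquad(d=1,2).\tag{3}$$

**Combining the parts.** Let the switches $W_d$ select $d$ with probability $w_d$, where $w_0=\frac12$ and $w_1=w_2=\kappa_0u^2/16$. Let $\kappa>0$ be the probability that at most one of them is on, and define

$$\tau=1-\kappa+\kappa\sum_dw_d\tau_d.$$

All numbers in the construction are computable in polynomial time. By (1) and (3),

$$P_y(Q^*)-\tau=\kappa\sum_dw_d\big(P_y(Q_d)-\tau_d\big)\le-\tfrac18\kappa\kappa_0u^2\Delta .$$

So $P_y(Q^*)\le\tau$, and equality requires $\Delta=0$, that is, $\bar x=\mathbf 1-x$.

In that case $P_y(Q_0)=\tau_0$, every $e_b$ is 0, and $h_b=\sum_g g(x)^2$. By (2), $P_y(Q_d)\le\tau_d$ for $d=1,2$, with equality exactly when all polynomials on the blocks of $\Pi_d$ vanish at $x$. This proves the theorem for completions that spend the whole budget.

**Unspent budget.** Suppose $\sum_is_i<n$. Raise entries of $y$ to obtain a completion $y'$ that spends exactly $n$. Then $P_y(Q^*)\le P_{y'}(Q^*)\le\tau$.

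If $P_y(Q^*)=\tau$, then $y'$ has $s'=\mathbf 1$. Hence $s\le\mathbf 1$, with $s_i<1$ for some $i$. The function $G$ is nondecreasing in each coordinate, and

$$\partial_iG(\mathbf 1)=2u\big((1-u)^{n-1}-(1-2u)^{n-1}\big)>0.$$

Thus $P_y(Q_0)<P_{y'}(Q_0)$. The other two parts are monotone, so $P_y(Q^*)<P_{y'}(Q^*)$, a contradiction. ∎

### A.3 Proofs of Theorems 3 and 4

**Lemma 11.** *Consider a system over variables in $[0,1]$ in which each equation sets to zero a multilinear rational polynomial of three arguments. The arguments are variables and need not be distinct. In polynomial time, one can build a block system whose solutions are exactly the solutions of this system, with each variable repeated several times.*

*Proof.* By adding trivial equations, assume that every variable occurs. For a variable $v$ with $r$ occurrences as an argument, create variables $v_j,v_j',v_j''$ for $j\in\mathbb Z/r\mathbb Z$. Replace the $j$th occurrence by $v_j$.

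The blocks of $\Pi_1$ are the triples $\{v_j,v_j',v_j''\}$, carrying $v_j-v_j'$ and $v_j'-v_j''$. The blocks of $\Pi_2$ are of two kinds. Each pair $\{v_j'',v_{j+1}'\}$ is a block carrying $v_j''-v_{j+1}'$. The three arguments of each original equation form a block carrying its polynomial.

Both families are partitions, and the difference polynomials force all copies of $v$ to be equal. ∎

*Proof of Theorem 3.* In an ETR-INV instance, replace every variable $v$ by $\frac12+\frac32v$. After padding with unused arguments, the equations have the form required by Lemma 11. Theorem 2 then gives an instance in which $\overline P_n(Q^*)\ge\tau$ exactly when the ETR-INV instance is solvable.

For membership, introduce a real variable for each open tuple and for each gate of the circuit of the safe query. The gate equations, the bounds $0\le y_t\le1$, the budgets and the threshold form a polynomial system of polynomial size. ∎

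*Proof of Theorem 4.* For a large enough $L$, write $p=p^+-p^-$, where each of $p^+$ and $p^-$ is a sum of exactly $2^L$ terms. Each term is 0, 1 or a product of variables.

Both $2^{-L}p^+$ and $2^{-L}p^-$ can be computed from the inputs and the constants 0 and 1 by gates $z=vw$ and $z=(v+w)/2$. On inputs in $[0,1]^m$, all gate values lie in $[0,1]$. Take one variable and one equation for each constant and each gate, and equate the two outputs. The solution set is the graph of a continuous map on the zero set of $p$ in the cube. It is nonempty, so Lemma 11 and Theorem 2 identify it with the set of optimal completions.

For the second statement, use the equations $v_0=\frac12$ and $v_{j+1}\cdot v_{j+1}=v_j$ for $0\le j<m$. Their unique solution in the unit cube is $v_j=2^{-1/2^j}\in(0,1)$. By Eisenstein's criterion, $v_m$ has degree $2^m$ over $\mathbb Q$, and so does $\lambda v_m$. ∎

### A.4 Proof of Theorem 5

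**The steps are well defined.** Suppose Step 2 does not return. The sum in Step 3 is continuous in $q$ and strictly increasing for $q\ge y_k$. It is 0 at $q=y_k$ and at least 1 at $q=1$. So the level exists and is unique, and

$$\sum_{i=k}^a\delta_i=1.\tag{4}$$

Every $\delta_i$ is less than 1, so $a\ge k+1$.

Let $\rho=\prod_{j<k}(1-\delta_j)$. The $\nu_i$ with $i<k$ telescope to $1-\rho$, and by (4) the others sum to $\rho$. Hence $\nu$ is a probability distribution. Each iteration removes one nonzero entry, so the algorithm terminates.

**Small sets are protected.** We claim that every $K\subseteq\{1,\dots,a\}$ with $|K|\le k$ satisfies

$$1-\sum_{i\in K}\nu_i\ \ge\ \prod_{i\in K}(1-\delta_i).\tag{5}$$

Write $K=\{i_1<\dots<i_r\}$. We have $l\le\min(i_l,k)$ for each $l$. Since $\delta_1\ge\dots\ge\delta_a$, we also have $\delta_j\ge\delta_{i_j}$. Therefore

$$\nu_{i_l}\le\delta_{i_l}\prod_{j<l}(1-\delta_j)\le\delta_{i_l}\prod_{j<l}(1-\delta_{i_j}).$$

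Summed over $l$, the right-hand side telescopes to $1-\prod_{i\in K}(1-\delta_i)$. This proves (5).

**No probability is lost.** Consider one iteration. Let $y'$ be $y$ with its first $a$ entries raised to $q$, and draw a world $\omega$ from the completion $y'$. We compare two ways of deleting tuples from $\omega$, both independent of $\omega$. Deleting an absent tuple has no effect.

- (A) Delete each tuple $i\le a$ independently with probability $\delta_i$. The result is distributed as a world of $y$.
- (B) Delete one tuple drawn from $\nu$. The result is distributed as a world of the random completion produced by Step 5.

If $\omega\not\models Q$, then $Q$ fails after either procedure. Suppose $\omega\models Q$, and let $K$ be the set of tuples $i\le a$ whose removal alone falsifies $Q$. These lie in every minimal satisfying subset of $\omega$, so $|K|\le k$.

Under (A), the query survives only if all of $K$ is kept. This has probability $\prod_{i\in K}(1-\delta_i)$. Under (B), it survives with probability exactly $1-\sum_{i\in K}\nu_i$. By (5), procedure (B) is at least as good for every $\omega$.

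So no iteration decreases the expected query probability. By monotonicity, neither does Step 2.

**The output is small.** Let $\mu(y)=\sum_{i=k}^Ny_i$ be the sum of all but the $k-1$ smallest nonzero entries. Initially $\mu\le B$.

By (4), $\sum_{i=k}^ay_i=q(a-k)$. After Step 5, the $a-1\ge k$ surviving raised entries equal $q$ and are the smallest nonzero entries. They contribute $q(a-k)$ to $\mu$, and the other entries are unchanged. Hence $\mu$ is invariant.

At termination, either $N<k$, or Step 2 gives

$$N-k<\mu\le B.\tag{6}$$

In both cases $N\le\lceil B\rceil+k-1$.

**Running time.** The level equals $\frac1{a-k}\sum_{i=k}^ay_i$, so it can be found by trying each $a$. In every iteration after the first, all surviving entries that were raised earlier equal $y_k<q$. The entries with $i>a$ are therefore untouched inputs. The identity

$$q=\frac{\mu-\sum_{i>a}y_i}{a-k}$$

then shows that all numbers have polynomial length.

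For a safe query, evaluate the $a$ possible outcomes of Step 5 and keep the best. Its value is at least their average under $\nu$. ∎

### A.5 Proofs of Corollary 6 and Proposition 7

*Proof of Corollary 6.* The first inequality is immediate. For the second, start from an optimal completion in which all unconstrained entries are 1. Apply Theorem 5 to each constrained relation in turn, each time keeping an outcome that is at least as good as the current completion. ∎

*Proof of Proposition 7.* For part 1, take a minimal satisfying world with $k$ tuples of $R$. Leave these open, give its other tuples probability 1, and give all remaining tuples probability 0. The query then holds exactly when all $k$ open tuples are present. Setting each entry to $1/k$ gives positive probability, while $k-1$ whole tuples give probability 0.

For part 2, take

$$Q=\exists x\,\big(R(x)\land U(x)\big)\ \lor\ \Big(W\land\bigwedge_{j=1}^k\exists x\,\big(R(x)\land V_j(x)\big)\Big).$$

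Use $B-1$ *ordinary* constants, on which $U$ has probability $\frac12$. Use $k$ *special* constants, the $j$th of which satisfies $V_j$ with certainty. Give $W$ a probability $\gamma>0$. All $R$-tuples are open, and all remaining tuples have probability 0.

Put $\alpha_m=1-(1-\lambda/2)^m$. Giving entry 1 to the ordinary tuples and $1/k$ to the special ones spends $B$ and yields more than $\alpha_{B-1}$.

Now consider a discrete completion with at most $B+k-2$ tuples. If it omits a special tuple, it yields at most $\alpha_{B-1}$. Otherwise $B\ge2$, and it has at most $B-2$ ordinary tuples. It then yields at most $\alpha_{B-2}+\gamma$, which is at most $\alpha_{B-1}$ for small $\gamma$. ∎

### A.6 Proof of Theorem 8

**Lemma 12.** *Let $Q$ be a UCQ of $R$-width at most $k$. Delete a random set of $R$-tuples, independent of the world, that contains each tuple with probability at most $\delta$. The probability of $Q$ is then at least $1-k\delta$ times its previous value.*

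*Proof.* In each satisfying world, fix a minimal satisfying subset. Apply the union bound to its at most $k$ tuples of $R$. ∎

*Part 1.* Theorem 5 gives a discrete completion with $N\le B+k-1$ added $R$-tuples and probability at least $\overline P_B(Q)$. If $N>B$, delete $N-B$ of them uniformly at random. Lemma 12 applies with $\delta=(k-1)/B$, and some outcome is at least as good as the average.

*Part 2.* Take

$$Q=\exists x_1\dots\exists x_k\;E(x_1,\dots,x_k)\land R(x_1)\land\dots\land R(x_k)$$

over the domain $\{1,\dots,N\}$, where $N\ge B$. All $R$-tuples are open. The relation $E$ has probability $\gamma$ on strictly increasing sequences and 0 elsewhere. For fixed $N$, uniformly in $y$,

$$P_y(Q)=\gamma\lambda^k\sum_{i_1<\dots<i_k}y_{i_1}\cdots y_{i_k}+O(\gamma^2).$$

The sum is at most $\binom Bk$ for feasible discrete completions. It equals $\binom Nk(B/N)^k$ when every entry is $B/N$. Letting $\gamma\to0$ and then $N\to\infty$, the resulting bound on $\overline D_B(Q)/\overline P_B(Q)$ tends to

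$$\binom Bk\frac{k!}{B^k}=\prod_{j=0}^{k-1}\Big(1-\frac jB\Big).$$

*Part 3.* Start from an optimal completion whose unconstrained entries are 1. If it has at most $m$ nonzero entries on $\mathbf O_R$, we are done. Otherwise run Algorithm 1, always keeping the best outcome, and interrupt it if $N$ reaches $m$.

Suppose it is interrupted. The invariant $\mu\le B$ is the sum of the $m-k+1$ largest entries, so it is at least a fraction $(m-k+1)/m$ of their total. Multiplying all $m$ entries by this fraction therefore gives a feasible completion. The scaling amounts to deleting each of these tuples independently with probability $(k-1)/m$, and Lemma 12 gives the bound.

Suppose instead that the algorithm returns with $N>m$. By (6), deleting $k$ of the $N$ tuples gives a feasible discrete completion. Choose them uniformly at random and apply Lemma 12 with $\delta=k/N<k/m$. ∎
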